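# Optimization over Generative Priors via Maximum Likelihood and Task-Averaged Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a cost $d(s)$ from function values while remaining likely under a generative prior $\mathcal L$. This amounts to sampling from $p_T\propto\mathcal L e^{-Td}$, which may be exponentially far from the prior. Awasthi, Gollapudi, Kumar and Munagala (2025) showed that iterated model fitting does this with polynomially many samples, provided the learner misses only an exponentially small part of each target. They asked for a condition of this kind that general language models satisfy.

We give such a condition, for typical rather than worst-case tasks. Our algorithm reveals the task to the learner piece by piece instead of raising the temperature. Learning errors then add rather than multiply, so inverse-polynomial accuracy suffices. We prove that maximum likelihood achieves this accuracy over any finite model class that can cover the intermediate targets.

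The algorithm samples $p_T$ for planted specifications and noisy inverse problems. For an arbitrary centered Gaussian process objective, it attains half of the best value achievable by a solver whose outputs the prior covers *on average over tasks*, up to a small additive term. Conversely, no fitting algorithm can be guaranteed to exceed that benchmark. For exact specifications, our upper and lower bounds match.

## 1 Introduction

Model-based optimization (MBO) alternates between drawing candidates from a generative model and refitting the model to the good ones. Its appeal is that it may reach solutions that the initial model would never produce. The obstacle to proving this is that a learner trained on $m$ samples may discard about a $1/m$ fraction of its target, and that fraction may contain every better solution.

Awasthi et al. (2025) rule this out by assumption. Their *coarse learnability* condition requires the learned model to cover the target within a polynomial factor, outside a set of mass $e^{-m^{\Omega(1)}}$. Under this condition, their algorithm ALDrIFT has polynomial sample complexity. They verify the condition for certain Gaussian, exponential-family and kernel estimators, and pose its analogue for general language models as their main open direction.

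### 1.1 Model-Based Optimization on Typical Tasks

Expressiveness of the model class cannot give a guarantee for every objective. Let $\mathcal L$ be uniform on $\{0,1\}^k$ and let $d(s)=\mathbf 1\{s\ne z\}$. The model $(\mathcal L+\delta_z)/2$ covers every annealing target within a factor of two, and it has a $k$-bit description. Yet finding $z$ takes $\Omega(2^k)$ evaluations. We therefore consider random tasks whose cost can be split into moderate pieces.

**Annealing by Revelation.** Our algorithm, RevIFT, shows these pieces to the learner one at a time. Each intermediate target is then the conditional law of the eventual solution, given everything the learner has seen. The eventual solution is thus a fresh test point for the learner, and it is discarded only with the usual generalization error.

**Guarantees for Maximum Likelihood.** The learning condition that this argument needs holds for any class of networks with finitely described weights, provided the class contains a rough cover of each intermediate target. The covering weights may depend arbitrarily on the task. No single network has to map tasks to solutions.

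**Task-Averaged Coverage.** Best-of-$N$ sampling needs the prior to cover the solutions of the task at hand. In our settings, iterated fitting needs coverage only on average over tasks. We also show that this weaker requirement cannot be dropped.

**Summary of Contributions.**

- **Sampling.** RevIFT samples $p_T$ on typical tasks with polynomially many samples, using learners with inverse-polynomial error (Theorem 1). A variant for more accurate learners needs no model likelihoods (Proposition 3), which addresses another question of Awasthi et al.
- **General architectures.** Logarithmically many maximum likelihood fits supply the required learner (Theorem 4). For last-layer fine-tuning, the whole algorithm runs in polynomial time (Corollary 5).
- **Optimization with no planted solution.** For every prior and every centered Gaussian process objective, such learners yield half of the best value compatible with task-averaged coverage, up to a small additive term (Theorem 6).
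- **Necessity.** That value bounds what any fitting algorithm can guarantee. For exact specifications, we determine the best achievable failure probability (Theorem 10).

### 1.2 Related Work

**Model-Based Optimization.** The classical analyses of the cross-entropy method (Rubinstein, 1999) and of model reference adaptive search (Hu et al., 2007) are asymptotic. The closest work is Awasthi et al. (2025), from which we take the scheme of fitting a model and then correcting its samples. Hu and Li (2026) analyze a related scheme and also call for exponentially small errors in early iterations.

**Sequential Monte Carlo.** Annealing by adding observations is data tempering (Chopin, 2002), and its Gaussian form is stochastic localization (Eldan, 2013). Boyen and Koller (1998) use the fact that conditioning does not amplify errors on average, assuming that each approximation step is accurate under the true posterior. Xun et al. (2025) use a Gaussian observation path to tolerate score errors for globally or locally log-concave priors. Deistler et al. (2022) use truncated learned proposals in simulation-based inference. Our guarantee allows arbitrary priors and misspecified models, and it accounts for training data that earlier errors have already censored.

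**Learnability and Coverage.** Per-task coverage governs best-of-$N$ sampling (Huang et al., 2025) and gives worst-case lower bounds on the cost of exploration (Foster et al., 2025). Chen et al. (2025) show that maximum likelihood yields coverage. Theorem 4 combines this principle with boosting of generative models (Tolstikhin et al., 2017). Our rejection threshold is an empirical supremum (Caffo et al., 2002), analyzed by exchangeability as in conformal prediction (Vovk et al., 2005).

**Gaussian Processes.** Our benchmark in Section 6 is a form of Fernique's coupling functional (see van Handel, 2025). Zadik (2026) relates Gaussian suprema to the integrated minimum mean-square error, and arXiv:2612.31552 gives two-sided comparisons with explicit constants. Lemmas 7 and 8 belong to this line of work. Our contribution in that section is to attain the benchmark, within a factor of two, by model fitting.

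## 2 Optimization Framework with a Generative Model

The solution space $S$ is finite, and the prior $\mathcal L$ is positive on it. We write $p|_G$ for $p$ conditioned on $G$, $d_{\rm tv}$ for total variation distance, and $\ln_+x=\max(0,\ln x)$. Except in Section 4.2, we keep the access assumption of Awasthi et al.

**Assumption 1.** We can sample from the prior and from each fitted model, and evaluate their probabilities.

An *evidence model* draws $s^*\sim\mathcal L$ and then generates $o_1,\dots,o_N$ in turn. Given $s^*=s$ and $o_{<j}$, the observation $o_j$ has density $\ell_j(o_j\mid s,o_{<j})$ with respect to a probability measure $\lambda_j$ that does not depend on $s$. We abbreviate this density to $\ell_j(s)$.

The *task* is $o=(o_1,\dots,o_N)$, and the algorithm has zeroth-order access to each $\ell_j$. Define
$$w_j(s)=\mathcal L(s)\prod_{i\le j}\ell_i(s),\qquad Z_j=\sum_s w_j(s),\qquad \pi_j=w_j/Z_j .$$
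Thus $\pi_j$ is the law of $s^*$ given $o_{\le j}$. For the cost $d=-\frac1T\sum_j\ln\ell_j$, we have $\pi_N=p_T$. The model is *$(R,\delta)$-gradual* if
$$\Pr[\ell_j(s^*)>R\text{ for some }j]\le\delta .$$

Let $\mathbb P$ be the law of $o$ in this model. Actual tasks may follow a different law $\mathbb D$, and we set
$$\beta(C)=\Pr_{o\sim\mathbb D}\Big[\tfrac{d\mathbb D}{d\mathbb P}(o)>C\Big],$$
where the ratio is infinite on the singular part. Three examples show the scope of the framework.

**Exact Specifications.** Let $A:S\to\Sigma^N$ be any map, such as the outputs of a program on test inputs. The task is to find $s$ with $A(s)=o$. Taking $\lambda_j$ uniform gives $\ell_j(s)=|\Sigma|\,\mathbf 1\{A_j(s)=o_j\}$ and $R=|\Sigma|$.

The solutions of each task may have prior mass $|\Sigma|^{-N}$. However, if $\bar p$ is the average of the targets over tasks, then $\frac{d\mathbb D}{d\mathbb P}(A(s))=\bar p(s)/\mathcal L(s)$. So $\beta$ measures only how well the prior covers $\bar p$.

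**Generated Tasks.** More generally, any autoregressive model $P$ may write a task given its solution. Then $\ell_j(s)=|\Sigma|\,P(o_j\mid s,o_{<j})$, and again $R=|\Sigma|$.

**Gaussian Measurements.** Let $\phi:S\to\mathbb R^k$ be arbitrary with $\|\phi\|\le1$. We observe $y=\theta\phi(s^*)+\xi$, where $\theta>0$ and $\xi\sim\mathcal N(0,I)$. The target is
$$\mathcal L_{\theta,y}(s)\propto\mathcal L(s)\,e^{-\|y-\theta\phi(s)\|^2/2}.\tag{1}$$
Here the algorithm creates the pieces itself. It sets $N=\lceil\theta^2\rceil$, draws standard Gaussian vectors $\xi_1,\dots,\xi_N$ with average $\bar\xi$, and puts $o_j=y/\sqrt N+\xi_j-\bar\xi$.

Given $s^*$, the $o_j$ are independent with law $\mathcal N(\theta\phi(s^*)/\sqrt N,I)$. Since $\sum_jo_j=\sqrt N\,y$, we get $\pi_N=\mathcal L_{\theta,y}$. With $\lambda_j=\mathcal N(0,I)$, the variable $\ln\ell_j(s^*)$ is conditionally $\mathcal N(b/2,b)$ for some $b\le1$. The model is therefore $(R,\delta)$-gradual with $R=\exp\big(\tfrac12+\sqrt{2\ln(N/\delta)}\big)\le eN/\delta$.

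## 3 RevIFT: An Algorithm for Ordinary Learners

### 3.1 Why Raising the Temperature Fails

Consider a learner that knows its target $p$. Given $s_1,\dots,s_m$, it returns $p$ conditioned on
$$\Big\{s:\ p(s)/\mathcal L(s)\le\max_i\,p(s_i)/\mathcal L(s_i)\Big\}.$$
Its model is at least $p$ on this set. A fresh point from the training distribution falls outside the set with probability at most $1/(m+1)$. By ordinary standards, this is an excellent learner.

For $p\propto\mathcal Le^{-\tau d}$, however, the set is $\{s:d(s)\ge\min_id(s_i)\}$. ALDrIFT draws each round's points from the previous model, so with this learner it never improves on its initial draws from the prior.

For example, let $\mathcal L$ be uniform on $\{\pm1\}^k$ and let $d(s)=-\langle g,s\rangle/\sqrt k$ with $g$ standard Gaussian. With polynomially many samples, ALDrIFT reaches an expected value of $-d$ that is $O(\sqrt{\log k})$, while the optimum is $\Theta(\sqrt k)$. Theorem 6 attains $\Omega(\sqrt k)$ with the same learner.

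### 3.2 RevIFT Algorithm

**Algorithm 1** (RevIFT: Iterated Fitting of Revealed Targets). The parameters are $R$, $m$ and $v$. Set $q_0=\mathcal L$ and $\Lambda_0=1$. For $j=1,\dots,N$:

1. Define the procedure $\mathrm{Draw}_j$. It proposes $s\sim q_{j-1}$ and computes $u=w_j(s)/(R\Lambda_{j-1}q_{j-1}(s))$. It accepts $s$ with probability $u\mathbf 1\{u\le1\}$, and it repeats until a proposal is accepted.
2. If $j=N$, return the output of $\mathrm{Draw}_N$.
3. Fit a model $q$ to $m$ outputs of $\mathrm{Draw}_j$, and set $q_j=(q+\mathcal L)/2$.
4. Let $\Lambda_j$ be the largest value of $w_j/q_j$ on $v$ fresh outputs of $\mathrm{Draw}_j$.

**Remarks.** The learner in round $j$ may use $o_{\le j}$, but it must not see later observations. No normalizing constant is needed. A run *with budget $B$* stops after $B$ proposals and, if unfinished, returns a draw from the prior.

## 4 Covering Learners and Sample Complexity of RevIFT

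We ask the learner to cover only the part of the target that it was trained on.

**Assumption 2** ($(m,K,\varepsilon)$-covering learner, $K\ge1$). For a set $G\subseteq S$, let $q_G$ be the model fitted to $m$ independent draws from $\pi_j|_G$. For every $j$,
$$\mathbb E_{o\sim\mathbb P}\ \max_{G:\,\pi_j(G)\ge1/2}\ \mathbb E_{q_G}\Pr_{s\sim\pi_j|_G}\big[\pi_j(s)>Kq_G(s)\big]\le\varepsilon .$$

Here $m$ and $K$ may be polynomial in $1/\varepsilon$, whereas coarse learnability requires $m$ to be polynomial in $\ln(1/\varepsilon)$. The two conditions concern different targets and treat censoring differently, so they are not formally nested. The learner of Section 3.1 is $(m,1,1/(m+1))$-covering.

**Theorem 1.** *Let the evidence model be $(R,\delta)$-gradual, with $0<\delta<1$, and set $v=\lceil N/\delta\rceil$. Let $\hat p$ be the law of the output of RevIFT given the task.*

*(i) For any learner, the run without a budget satisfies $\mathbb E_{\mathbb P}\,d_{\rm tv}(\hat p,p_T)\le2\delta$. Nontermination counts as an output outside $S$.*

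*(ii) Suppose Assumption 2 holds with $\varepsilon\le\delta^2/(2N^2)$. Then the run with budget $B=\lceil4RKN(m+v)/\delta\rceil$ satisfies $\mathbb E_{\mathbb P}\,d_{\rm tv}(\hat p,p_T)\le8\delta$. For any task law $\mathbb D$ and any $C\ge1$, it satisfies*
$$\mathbb E_{\mathbb D}\,d_{\rm tv}(\hat p,p_T)\le\beta(C)+8C\delta .$$

Thus the quality of the learner affects only the running time.

### 4.1 Proof of Theorem 1

We run the algorithm on a task generated from $s^*$, and we track whether $s^*$ is ever lost. Let
$$G_j=\{s:w_j(s)\le R\Lambda_{j-1}q_{j-1}(s)\},\qquad E_j=\{s:w_j(s)\le\Lambda_jq_j(s)\}.$$
A proposal in round $j$ is accepted with probability
$$\frac{Z_j\,\pi_j(G_j)}{R\Lambda_{j-1}},\tag{2}$$
and the accepted points are independent draws from $\pi_j|_{G_j}$. If $\pi_j(G_j)=0$, the round never ends, and we define $E_j$ and all later sets to be empty.

Let $\mathcal F_j$ consist of $o_{\le j}$ and everything the algorithm did before round $j$. Then $G_j$ is determined by $\mathcal F_j$. The earlier rounds used only $o_{<j}$ and independent randomness. Hence, given $\mathcal F_j$, the point $s^*$ has law $\pi_j$ and is independent of round $j$.

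**Lemma 2.** *With probability at least $1-2\delta$, we have $s^*\in G_j$ for all $j\le N$.*

*Proof.* Fix $j<N$. Condition on $\mathcal F_j$, on the event $s^*\in G_j$, and on $q_j$. Then $s^*$ and the $v$ points of Step 4 are independent draws from $\pi_j|_{G_j}$. The event $s^*\notin E_j$ means that $s^*$ has the strictly largest value of $w_j/q_j$ among these $v+1$ points. Therefore
$$\Pr[s^*\in G_j\setminus E_j]\le\frac1{v+1}.$$
Moreover, $G_1=\{\ell_1\le R\}$ and $G_{j+1}\supseteq E_j\cap\{\ell_{j+1}\le R\}$. Considering the first $j$ with $s^*\notin G_j$, we bound the failure probability by $\delta+N/(v+1)\le2\delta$. ∎

*Proof of Theorem 1.* Given $\mathcal F_N$, the output is at distance $1-\pi_N(G_N)$ from $\pi_N$. The expectation of this distance is $\Pr[s^*\notin G_N]\le2\delta$. Convexity of $d_{\rm tv}$ gives (i).

For (ii), let $\sigma$ be the first round with $\pi_\sigma(G_\sigma)<1/2$. The event $\{\sigma=j\}$ is determined by $\mathcal F_j$, so
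$$\Pr[\sigma=j]\le2\Pr[\sigma=j,\ s^*\notin G_j].$$
Summing over $j$ and applying Lemma 2 gives $\Pr[\sigma\le N]\le4\delta$.

In a round $j<\sigma$, we can have $\Lambda_j>2KZ_j$ only if one of the $v$ points satisfies $\pi_j(s)>2Kq_j(s)\ge Kq(s)$. By Assumption 2, this happens in some such round with probability at most $Nv\varepsilon\le\delta$.

Call round $j$ *good* if $\pi_j(G_j)\ge1/2$ and $\Lambda_{j-1}\le2KZ_{j-1}$. Goodness is determined by $\mathcal F_j$, and all rounds are good with probability at least $1-5\delta$. By (2), a good round makes at most $4RK(m+v)Z_{j-1}/Z_j$ proposals in conditional expectation.

Now $Z_j/Z_{j-1}$ is the density of $o_j$ given $o_{<j}$ with respect to the probability measure $\lambda_j$. Hence $\mathbb E[Z_{j-1}/Z_j]\le1$. By Markov's inequality, the good rounds together make more than $B$ proposals with probability at most $\delta$. The budget therefore changes the output with probability at most $6\delta$, which gives the bound $8\delta$.

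Finally, bound the error by $1$ on tasks with $d\mathbb D/d\mathbb P>C$, and change measure on the remaining tasks. ∎

### 4.2 Dispensing with Likelihoods

If the learner is accurate in total variation, samples alone suffice. Suppose $\ell_j\le R$ always, as in the first two examples. Start from $q_0=\mathcal L$. In round $j$, accept draws from $q_{j-1}$ with probability $\ell_j/R$, so that the accepted points have law $\nu_j\propto q_{j-1}\ell_j$. Fit $q_j$ to $m$ of them.

**Proposition 3.** *Suppose $\mathbb E\,d_{\rm tv}(q_j,\nu_j)\le\varepsilon$ in every round, whatever the past. Then $\mathbb E_{\mathbb P}\,d_{\rm tv}(q_N,p_T)\le2N\varepsilon$. The run makes at most $RNm/\delta$ proposals with probability at least $1-\delta-N\varepsilon$.*

*Proof.* Consider a modified experiment in which the hidden point can move. Draw $\tilde s_0\sim\mathcal L$. In round $j$, generate $o_j$ from $\tilde s_{j-1}$ and run the round. Then move $\tilde s_{j-1}$ to $\tilde s_j$ by a maximal coupling of $\nu_j$ and $q_j$.

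By induction and Bayes' rule, given the history through round $j$, we have $\tilde s_{j-1}\sim\nu_j$ and $\tilde s_j\sim q_j$. So the point ever moves with probability at most $N\varepsilon$. Until it moves, the experiment agrees with the true one. Hence the two joint laws of the history and the final hidden point are within $N\varepsilon$ in total variation.

Given the history, the hidden point has law $q_N$ in one experiment and $\pi_N$ in the other. The laws of the history are also within $N\varepsilon$, so the triangle inequality gives the first claim.

In the modified experiment, the acceptance probability in round $j$ is $1/R$ times the conditional density of $o_j$. As in Theorem 1, the expected number of proposals is at most $RNm$. Markov's inequality gives the second claim. ∎

## 5 Verifying the Assumption for Maximum Likelihood

Let $\mathcal Q$ be any finite class of models. For a network whose weights occupy $b$ bits, $\ln|\mathcal Q|\le b$. For $K_0\ge1$, we measure expressiveness by
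$$\Delta(p)=\min_{q\in\mathcal Q}\ \mathbb E_{s\sim p}\ln_+\frac{p(s)}{K_0\,q(s)}.$$
This is zero if some model covers $p$ within the factor $K_0$. It is at most $\eta h$ if a model that is everywhere at least $e^{-h}$ does so outside $p$-mass $\eta$. The class may thus be far from $p$ in total variation.

**The Learner.** Fix $\varepsilon\in(0,1/2]$, and let $U$ be the list of $m$ samples. While $|U|>\varepsilon m$, repeat two steps:

1. Find $q\in\mathcal Q$ whose average log-likelihood on $U$ is within $1$ of the maximum.
2. Keep in $U$ only the $\lfloor|U|/2\rfloor$ points with the largest $w_j/q$.

Return the uniform mixture of the models found. There are at most $J=\lceil\log_2(1/\varepsilon)\rceil$ of them.

**Theorem 4.** *If $\mathbb E_{\mathbb P}\,\Delta(\pi_j)\le\varepsilon^2$ for all $j$, then this learner is $(m,K,6\varepsilon)$-covering for*
$$m=\Big\lceil\frac4\varepsilon\Big(J\ln|\mathcal Q|+\ln\frac1\varepsilon\Big)\Big\rceil,\qquad K=e^{10}J\,(K_0/\varepsilon)^2 .$$

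*Proof.* Fix $p=\pi_j$ and $\nu=p|_G\le2p$. Let $q^*$ attain $\Delta(p)$, and let $s_1,\dots,s_m\sim\nu$. We use three events.

(a) The sum $\sum_i\ln_+\frac{p(s_i)}{K_0q^*(s_i)}$ is at most $\varepsilon m$. By Markov's inequality, this fails with probability at most $2\Delta(p)/\varepsilon$.

(b) For every $q\in\mathcal Q$, we have $\sum_i\ln\big(1+\varepsilon q(s_i)/p(s_i)\big)\le3\varepsilon m$. Since $\mathbb E_\nu[1+\varepsilon q/p]\le e^{2\varepsilon}$, Markov's inequality applied to the product bounds the failure probability by $|\mathcal Q|e^{-\varepsilon m}\le\varepsilon$.

(c) For every $q^{(1)},\dots,q^{(J)}\in\mathcal Q$, if the set $\{p>(K/J)\max_rq^{(r)}\}$ contains at most $\varepsilon m$ samples, then its $\nu$-mass is at most $2\varepsilon$. By the Chernoff bound, this fails with probability at most $|\mathcal Q|^Je^{-\varepsilon m/4}\le\varepsilon$.

Assume all three events hold. Consider an iteration with list $U$ and model $q$, and put $X_i=\ln(p(s_i)/q(s_i))$. Recall that $|U|>\varepsilon m$. Comparing $q$ with $q^*$ and using (a), the average of $X_i$ over $U$ is at most $\ln K_0+2$. Also,
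$$\max(0,-X_i)\le\ln(1/\varepsilon)+\ln\big(1+\varepsilon q(s_i)/p(s_i)\big).$$
By (b), the average of $\max(0,-X_i)$ over $U$ is at most $\ln(1/\varepsilon)+3$. So the average of $\max(0,X_i)$ is at most $a=\ln(K_0/\varepsilon)+5$.

Fewer than half the points of $U$ therefore have $X_i>2a$, and the learner keeps all such points. Every removed point satisfies $p\le e^{2a}q=(K/J)q$.

At most $\varepsilon m$ points are never removed. By (c), the returned mixture $\bar q$ satisfies $\nu(p>K\bar q)\le2\varepsilon$. The expected uncovered mass is thus at most $4\varepsilon+2\Delta(p)/\varepsilon$, for every $G$. Averaging over the task completes the proof. ∎

**Corollary 5.** *Let the evidence model be $(R,\delta)$-gradual, and suppose $\mathbb E_{\mathbb P}\,\Delta(\pi_j)\le(\delta/N)^4/144$ for all $j$. Then RevIFT meets the guarantees of Theorem 1(ii) with $O(N\log(2N/\delta))$ maximum likelihood fits and*
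$$\widetilde O\big(RK_0^2\,(N/\delta)^7\ln(2|\mathcal Q|)\big)$$
*proposals. For last-layer fine-tuning of an autoregressive model with polynomially bounded features and weights, each fit takes polynomial time.*

*Proof.* Apply Theorems 1 and 4 with $\varepsilon=\delta^2/(12N^2)$ in the latter.

In the last-layer case, $q_W(s)=\prod_t\mathrm{softmax}(Wh(s_{<t}))_{s_t}$ for a frozen feature map $h$. The log-likelihood is concave and polynomially Lipschitz in $W$. Let $\mathcal Q$ be a grid of inverse-polynomial spacing, so that rounding $W$ changes every $\ln q_W(s)$ by at most $1/2$. Then $\ln|\mathcal Q|$ is polynomial, and passing to the grid increases $K_0$ by at most a factor $e^{1/2}$. Concave maximization to accuracy $1/2$, followed by rounding, implements a fit. ∎

Some expressiveness condition is to be expected here, since exact specifications include the inversion of one-way functions.

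## 6 Optimization of Gaussian Process Objectives

We now consider objectives that are drawn with no reference to a planted solution.

### 6.1 Optimization Setting and Algorithm

Let $d$ be a centered Gaussian process on $S$, with known covariance and variances at most one. Write $d(s)=-\langle g,\phi(s)\rangle$, where $g\sim\mathcal N(0,I_k)$ and $\|\phi\|\le1$. The dimension $k$ may be as large as $|S|$. Put $H=\max(1,\ln|S|)$.

If all variances equal one, Theorem 1 already samples $p_T=\mathcal L_{T,g}$, with $\beta(C)=\Pr[Z<\mathbb EZ/C]$ for $Z=\sum_s\mathcal L(s)e^{-Td(s)}$. This bound becomes useless for large $T$. To optimize, we compete with
$$\mathrm{OPT}_C=\sup\big\{\mathbb E[-d(s^\circ)]:\ \Pr[s^\circ=s]\le C\mathcal L(s)\text{ for all }s\big\}.$$
The competitor $s^\circ$ may depend on all of $d$. Only its law averaged over $d$ is constrained.

In particular, $\mathrm{OPT}_C=\mathbb E[-\min d]$ whenever the prior covers the law of the minimizer within a factor $C$. This holds with $C=1$ if the prior is uniform and the covariance is invariant under a transitive group.

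**Theorem 6.** *Let $C\ge1$, $T=\lceil H\rceil$ and $n=\lceil C\ln(4T)\rceil$. There is $\varepsilon=1/\mathrm{poly}(H,C)$ with the following property. Suppose the learner is $(m,K,\varepsilon)$-covering for the Gaussian measurement models with $0<\theta\le T$. Then an algorithm using $\mathrm{poly}(H,C,m,K)$ samples, fits, evaluations and further arithmetic operations returns $\hat s$ with*
$$\mathbb E[-d(\hat s)]\ \ge\ \tfrac12\,\mathrm{OPT}_C-2\sqrt{\ln n}-3 .$$

For comparison, the best of $Q$ prior samples achieves at most $\sqrt{2\ln Q}$, while $\mathrm{OPT}_1$ can be of order $\sqrt H$.

We first describe the algorithm with exact samples from (1). For any distribution $P$ on $S$, define $P_{\theta,y}$ as in (1) with $P$ in place of $\mathcal L$.

**Enriching the Prior.** To test a point $s$, draw $\theta$ uniformly from $(0,T]$ and set $y=\theta\phi(s)+\xi$ with fresh Gaussian noise. Draw $s',s''\sim\mathcal L_{\theta,y}$ independently, and record
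$$T\,\langle\phi(s)-\phi(s'),\ \phi(s)-\phi(s'')\rangle .$$
The *score* of $s$ is the average of $b=64nT^2$ independent tests. It does not involve $d$.

Let $\mathcal L'$ be the law of the highest-scoring point among $n$ prior draws, with ties broken at random. Then $\mathcal L'=nf\mathcal L$, where $f(s)$ is the probability that $s$ beats $n-1$ fresh draws. To sample $\mathcal L'_{\theta,y}$, we draw from $\mathcal L_{\theta,y}$ until a draw wins such a contest.

**Algorithm 2.** Draw $s_0\sim\mathcal L'$. For $j=1,\dots,T$, set $y_j=g+\sum_{i<j}\phi(s_i)$ and draw $s_j\sim\mathcal L'_{j,y_j}$. Return $s_T$.

The target in step $j$ is proportional to
$$\mathcal L'(s)\exp\Big(-j\,d(s)-\frac j2\sum_{i<j}\|\phi(s)-\phi(s_i)\|^2\Big).$$
This is annealing with a pull toward earlier iterates. It is also a randomized discretization of the probability flow (Song et al., 2021). The pull keeps each sampling problem typical, so that Theorem 1 applies.

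### 6.2 Analysis with Exact Sampling

For $s\sim P$, let $X=\phi(s)$. Let $M_P(\theta)$ be the minimum mean-square error of estimating $X$ from $\theta X+\xi$. It is nonincreasing in $\theta$ and at most one. Let $a_\theta(y)$ be the mean of $\phi$ under $\mathcal L_{\theta,y}$, and set
$$e(s,\theta)=\mathbb E\|\phi(s)-a_\theta(\theta\phi(s)+\xi)\|^2\in[0,4].$$
We use three published facts.

- **I-MMSE formula** (Guo et al., 2005). The mutual information $I(\theta)$ between $X$ and $\theta X+\xi$ equals $\int_0^\theta uM_P(u)\,du$. In particular, this integral is at most $H$.
- **Mismatched estimation** (Verdú, 2010; for vectors, see Chen and Lafferty, 2013). The integral $\int_0^\infty\theta\big(\mathbb E_Pe(s,\theta)-M_P(\theta)\big)d\theta$ equals the relative entropy between the laws of $\phi(s)$ under $P$ and under $\mathcal L$. It is therefore at most $\mathrm{KL}(P\|\mathcal L)$.
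- **Evolution variational inequality for the heat flow** (Ambrosio et al., 2008, Chapter 11). Let $\rho$ have finite second moment, let $\rho_t=\rho*\mathcal N(0,tI)$, and let $\nu$ be a nondegenerate Gaussian. With $h$ denoting differential entropy, for $0<t<t'$,
$$W_2^2(\rho_{t'},\nu)-W_2^2(\rho_t,\nu)\le(t'-t)\big(h(\rho_{t'})-h(\nu)\big).$$

**Lemma 7.** *In Algorithm 2, $y_j$ has the law of $j\phi(s)+\xi$ with $s\sim\mathcal L'$. Moreover,*
$$\mathbb E[-d(s_T)]\ge\frac12\Big(\int_0^TM_{\mathcal L'}-1\Big).$$

*Proof.* Write $x_i=\phi(s_i)$. We claim that $(s_{j-1},\,y_j-jx_{j-1})$ has law $\mathcal L'\otimes\mathcal N(0,I)$. This holds for $j=1$. Suppose it holds for $j$. Then $s_j$ is drawn from the conditional law of $s_{j-1}$ given $y_j$, so $(s_j,\,y_j-jx_j)$ has the same product law. Since $y_{j+1}-(j+1)x_j=y_j-jx_j$, the claim follows.

In particular, $\mathbb E\langle y_T-Tx_T,x_T\rangle=0$, and all the $x_i$ have the same law. Hence
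$$\mathbb E\langle g,x_T\rangle=\sum_{i<T}\mathbb E\langle x_T-x_i,x_T\rangle=\frac12\sum_{i<T}\mathbb E\|x_T-x_i\|^2 .$$
The point $x_T$ is computed from $y_{i+1}$ and fresh randomness. As an estimate of $x_i$, it therefore has error at least $M_{\mathcal L'}(i+1)$. Finally, $\sum_{j=1}^TM_{\mathcal L'}(j)\ge\int_0^TM_{\mathcal L'}-1$. ∎

The next comparison is of the kind discussed in Section 1.2. We include a proof for completeness.

**Lemma 8.** *If $s^\circ$ has law $P$, then $\mathbb E\langle g,\phi(s^\circ)\rangle\le\int_0^\infty M_P\le\int_0^TM_P+1$.*

*Proof.* Let $\Gamma(\sigma)$ be the maximum of $\mathbb E\langle U,g\rangle$ over couplings in which $U$ has the law of $X+\sigma\xi$. Set $F(\sigma)=\Gamma(\sigma)-k\sigma$. If $\rho$ is the law of $X$, then
$$W_2^2\big(\rho_{\sigma^2},\mathcal N(0,c^2I)\big)=\mathbb E\|X\|^2+k\sigma^2+kc^2-2c\,\Gamma(\sigma).$$
For $0<\sigma<\sigma'$, apply the variational inequality with $t=\sigma^2$, $t'=\sigma'^2$ and $\nu=\mathcal N(0,c^2I)$, where $c=(\sigma+\sigma')/2$. Dividing by $2c$ gives
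$$F(\sigma)-F(\sigma')\le(\sigma'-\sigma)\big(I(1/\sigma')+k\ln(\sigma'/c)\big).$$
Sum over a partition of $[\sigma_0,\sigma_1]\subset(0,\infty)$, and let its mesh tend to zero. The logarithmic terms vanish, so
$$F(\sigma_0)-F(\sigma_1)\le\int_0^\infty I(1/\sigma)\,d\sigma=\int_0^\infty M_P .$$
The equality uses the I-MMSE formula and Fubini's theorem.

Taking $\xi$ independent of $(g,s^\circ)$ shows that $F(\sigma_0)\ge\mathbb E\langle g,\phi(s^\circ)\rangle-k\sigma_0$. Cauchy–Schwarz gives $F(\sigma_1)\le\sqrt{k+k^2\sigma_1^2}-k\sigma_1\le1/(2\sigma_1)$. Letting $\sigma_0\to0$ and $\sigma_1\to\infty$ proves the first inequality. For the second, $\int_T^\infty M_P\le\frac1T\int_0^\infty uM_P(u)\,du\le H/T\le1$. ∎

**Lemma 9.** *For every $P\le C\mathcal L$, we have $\int_0^TM_{\mathcal L'}\ge\int_0^TM_P-2-4\sqrt{\ln n}$.*

*Proof.* The score of $s$ has mean $\psi(s)=\int_0^Te(s,\theta)\,d\theta\in[0,4T]$. Its variance is at most $16T^2/b=1/(4n)$. The largest of the $n$ absolute scoring errors therefore has mean at most $1/2$. So $\mathbb E_{\mathcal L'}\psi$ is at least the expected maximum of $\psi$ over $n$ prior draws, minus $1$.

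Mark each prior draw $s$ with probability $P(s)/(C\mathcal L(s))$. Some draw is marked with probability at least $1-e^{-n/C}\ge1-1/(4T)$, and the first marked draw has law $P$. Hence
$$\mathbb E_{\mathcal L'}\psi\ \ge\ \mathbb E_P\psi-2\ \ge\ \int_0^TM_P-2 .$$
The last step holds because $a_\theta$ is one particular estimator.

Now let $D(\theta)=\mathbb E_{\mathcal L'}e(s,\theta)-M_{\mathcal L'}(\theta)\in[0,4]$. Since $\mathcal L'\le n\mathcal L$, mismatched estimation gives $\int_0^\infty\theta D(\theta)\,d\theta\le\ln n$. Splitting the integral at $t=\frac12\sqrt{\ln n}$,
$$\mathbb E_{\mathcal L'}\psi-\int_0^TM_{\mathcal L'}=\int_0^TD\le4t+\frac{\ln n}t=4\sqrt{\ln n}.\qquad∎$$

### 6.3 Implementation via RevIFT

*Proof of Theorem 6.* By Lemmas 7–9, the exact algorithm has expected value at least $\frac12\mathrm{OPT}_C-2\sqrt{\ln n}-2$. We replace each exact draw from (1) by a fresh run of RevIFT, and show that this costs at most $1$.

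We first find the distribution of the calls in the exact algorithm. Let $\mu_\theta$ and $\mu'_\theta$ be the densities of $\theta\phi(s)+\xi$ under $\mathcal L$ and $\mathcal L'$. In step $j$, a draw wins its contest with probability $\alpha(y_j)$, where $\alpha(y)=\mathbb E_{\mathcal L_{j,y}}f$. Bayes' rule gives $\mu'_j=n\alpha\mu_j$.

By Lemma 7, $y_j$ has density $\mu'_j$. Given $y_j$, the expected number of contests is $1/\alpha(y_j)$. So the expected number of contests with observation in $dy$ and candidate $s$ is
$$n\,\mu_j(y)\,\mathcal L_{j,y}(s)\,dy .$$
Thus each step has $n$ contests on average. Counted in this way, their observations follow $\mu_j$ and their candidates follow $\mathcal L$. The rivals also follow $\mathcal L$. Consequently, the observations used in scoring at level $\theta$ follow $\mu_\theta$.

Set $W=(T+1)n(1+2nb)$, which also accounts for drawing $s_0$. We conclude that for every function $\eta\ge0$,
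$$\mathbb E\sum_{\text{calls }(\theta,y)}\eta(\theta,y)\ \le\ W\sup_{0<\theta\le T}\mathbb E_{y\sim\mu_\theta}\,\eta(\theta,y).\tag{3}$$

Choose $\delta=1/(384HW)$ and $\varepsilon=\delta^2/(2T^4)$. Let $\eta(\theta,y)$ be the total variation error of RevIFT on the call $(\theta,y)$. Couple the implemented and exact algorithms call by call until they first disagree. By (3) and Theorem 1, they ever disagree with probability at most $8\delta W=1/(48H)$.

We also stop the algorithm, and return a prior draw, if it needs more than $48HW$ calls. By (3) with $\eta=1$, this adds a failure probability of at most $1/(48H)$.

Since $\mathbb Ee^{d(s)^2/4}\le\sqrt2$, Jensen's inequality gives $\mathbb E\max_sd(s)^2\le4\ln(\sqrt2|S|)\le6H$. By Cauchy–Schwarz, the expected value changes by at most $2\sqrt{6H/(24H)}=1$.

Finally, every vector that we use is a linear combination of $g$, feature vectors and auxiliary Gaussian vectors. We need only its inner products with $\phi(s)$ at sampled points $s$. These come from evaluations of $d$, from the covariance, and from auxiliary Gaussian processes sampled lazily. So the cost does not depend on $k$. ∎

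## 7 Necessity of Task-Averaged Coverage

A *fitting algorithm* obtains points by drawing from the prior and from fitted models. Its training points and its output must be points obtained in this way. It is otherwise unrestricted, and it may know $d$ and $\mathcal L$ completely. ALDrIFT, best-of-$N$ sampling and our algorithms are all of this form.

**Theorem 10.** *Fix $Q\ge1$ and an $(m,K,\varepsilon)$-covering learner. In each of the following settings, there is an $(m,K,\varepsilon+1/m)$-covering learner with which every fitting algorithm making at most $Q$ draws from the prior obeys the stated bound.*

*(i) For exact specifications with any task law and any $C\ge1$, we have $\Pr[A(\hat s)\ne o]\ge\beta(C)-Q/C$.*

*(ii) For any random objective with $\mathbb E\max_sd(s)^2\le V^2$ and $V\ge1$, we have $\mathbb E[-d(\hat s)]\le\mathrm{OPT}_C+2$, where $C=1+8QV^3$.*

*Proof.* Given a set $Y\subset S$, modify the learner as follows. When no training point lies in $Y$, it conditions its model on $S\setminus Y$. If that set has zero mass, it returns a point mass on a training point instead.

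This lowers no probability outside $Y$. For a training distribution $\nu$, the expected uncovered mass therefore grows by at most $\nu(Y)(1-\nu(Y))^m\le1/m$. By induction on its draws, an algorithm using this learner never obtains a point of $Y$ unless one of its prior draws lies in $Y$. That event has probability at most $Q\mathcal L(Y)$.

For (i), take $Y=A^{-1}\{o:\mathbb D(o)>C\,\mathbb P(o)\}$. Then $\mathcal L(Y)\le1/C$. With probability at least $\beta(C)$, every solution of the task lies in $Y$.

For (ii), apply Lagrangian duality to the finitely many constraints defining $\mathrm{OPT}_C$. The problem is convex, and it is strictly feasible because $C>1$. Hence there is $\chi:S\to[0,\infty)$ with
$$\mathrm{OPT}_C=\mathbb E\max_s\big(-d(s)-\chi(s)\big)+C\,\mathbb E_{\mathcal L}\chi .$$
The left side is at most $V$. The first term on the right is at least $-V-\mathbb E_{\mathcal L}\chi$. Therefore $\mathbb E_{\mathcal L}\chi\le2V/(C-1)$.

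Take $Y=\{\chi>1\}$. Then $Q\mathcal L(Y)\le1/(4V^2)$, and $\mathbb E\max_{s\notin Y}(-d(s))\le\mathrm{OPT}_C+1$. By Cauchy–Schwarz, the event of reaching $Y$ adds at most $2V\sqrt{Q\mathcal L(Y)}\le1$ to the expected value. ∎

For exact specifications, Theorems 1 and 10 identify the best failure probability that covering learners can guarantee. It is $\beta(C)$, up to an inverse-polynomial error, with $C$ polynomially related to the budget. For Gaussian objectives, Theorems 6 and 10 identify the best guaranteed value as $\mathrm{OPT}_C$, up to a factor of two and the additive term.

## 8 Conclusion

On typical tasks, maximum likelihood over an expressive model class lets iterated fitting reach solutions of exponentially small prior probability. What limits the method is the coverage of the prior on average over tasks.

Our results have three main limitations. They assume that the model class can cover every intermediate target, which we have not established for any particular language model. For nonconvex architectures, they treat maximum likelihood as an oracle. The polynomial bounds are also large, and we have not optimized them. We leave open whether the factor $1/2$ in Theorem 6 can be removed, and whether that theorem extends to non-Gaussian objectives.
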